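# Muon's Solutions Escape Neural Collapse and Keep Transferable Features at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks pretrained with Muon have hidden states of higher effective rank, and transfer better, than networks pretrained with Adam or SGD. The theory offered for this observation concerns a linear classifier. We prove a version of it for ReLU networks of any depth, by studying near-minimizers of the spectrally constrained problem that Muon with weight decay optimizes. First, we show for arbitrary data that a minimizer can exhibit neural collapse only if the inputs are already collapsed up to label-independent noise. Whenever a nonlinear network has a larger average margin than every linear one, the last of $L$ hidden layers stays at distance $\Omega(L^{-2})$ from collapse. Second, we consider differently shaped classes generated by arbitrary Lipschitz maps of a $d$-dimensional Gaussian. Every hidden layer then has within-class effective rank $\Omega(d)$, and a one-shot linear probe distinguishes $e^{\Omega(d)}$ fine classes that were never labeled in pretraining. Finally, on multi-component data of this kind, the minimizers associated with gradient descent collapse exactly, and those associated with AdamW collapse as $d$ grows when the class means are delocalized. The main tool is a two-layer construction that recovers the part of a signal that a ReLU clips, at no cost in spectral norm.

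## 1 Introduction

Muon (Jordan et al., 2024) moves each weight matrix along the polar factor of its momentum. It was introduced to speed up training, but it also changes what is learned. Ruan et al. (2026) compared it with Adam and SGD on vision and language models. They found that its hidden states have higher effective rank in most layers and that its features perform better on downstream tasks.

Their theory treats a linear classifier with one input per class, so it contains neither a hidden layer nor a downstream task. For deep networks, existing theory points the other way. Regularized training tends toward *neural collapse*, in which each class is mapped to a single point (Papyan et al., 2020). Collapsed features are useless for any task finer than the pretraining task. This leads to our question.

> Does Muon's geometry force the hidden layers of a deep nonlinear network to keep information that the labels do not ask for? Is that information enough for transfer?

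We answer both parts affirmatively. Muon with decoupled weight decay optimizes the loss under a bound on the spectral norm of each layer (Chen et al., 2025). Our theorems apply to every network that obeys this bound and has nearly optimal loss, however it was reached. We do not prove that Muon's iterates reach such a loss.

First, we determine exactly when **neural collapse** can occur, with no structural assumption on the data (Theorem 1). A collapsed minimizer exists if and only if the input is a vertex of a regular simplex plus orthogonal, label-independent noise. We also give a lower bound on the distance from collapse that is polynomial in the depth and independent of dimension and width.

Second, we prove **transferability** (Theorems 2 and 3). Each class may be any Lipschitz image of a $d$-dimensional Gaussian. We require only that two classes differ in shape, for example in covariance. Every layer then has within-class effective rank proportional to $d$ and supports one-shot learning of exponentially many new fine classes. This holds even when a linear classifier already solves the pretraining task perfectly.

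Finally, we show that the optimizer is responsible (Theorem 4). On multi-component data covered by Theorem 3, every minimizer for gradient descent (GD) with weight decay transfers at chance level. The minimizers for AdamW also collapse when the class means are spread over the coordinates.

> Under Muon's constraint, nearly optimal features keep a constant amount of within-class variation in every layer, spread over $\Omega(d)$ directions. This suffices for coarse-to-fine transfer.

## 2 Related Work

**Implicit bias of Muon.** Muon without momentum is steepest descent in the spectral norm (Bernstein and Newhouse, 2024). It maximizes the spectral margin of linear classifiers (Fan et al., 2025). Under further assumptions, it approaches KKT directions of the margin problem in homogeneous networks (Tsilivis et al., 2024; Gronich and Vardi, 2026). With weight decay it is a conditional-gradient method on a spectral ball (Pethick et al., 2025; Chen et al., 2025). These works identify the optimization problem. We describe the hidden features of its solutions.

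**Features learned by Muon.** The closest work is Ruan et al. (2026), whose question, diagnostics and coarse-to-fine viewpoint we adopt. Jha and Reagen (2026) also measure optimizer-dependent feature spectra. Dragutinović et al. (2026) study how Muon alters simplicity bias, and Huang (2026) relates its conditioning to linear probing in a two-layer linear model. We know of no published transfer guarantee for Muon's solutions in deep nonlinear networks.

**Neural collapse and transfer.** With $\ell_2$ regularization, collapse has been established for unconstrained features (Zhu et al., 2021; Súkeník et al., 2023) and for several end-to-end models (Hong and Ling, 2024; Jacot et al., 2025). In deep multiclass models, the simplex geometry can give way to solutions of even lower rank (Súkeník et al., 2024). Theorem 2 shows a departure in the opposite direction. Zhao et al. (2026) show that collapse during training depends on how weight decay is coupled to Adam. Collapse can help on new classes of the same granularity (Galanti et al., 2022), but strong compression is empirically associated with poor transfer (Kornblith et al., 2021; Masarczyk et al., 2023).

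**Spectrally bounded networks.** ReLU layers of spectral norm one are known to lose signal (Anil et al., 2019; Neumayer et al., 2022). Zarka et al. (2021) observed that a rectified tight frame can separate class means without increasing within-class variance. We use that idea in Lemma 2 and Proposition 4. Our data model follows Seddik et al. (2020) and is an instance of the isoperimetry assumption of Bubeck and Sellke (2021).

## 3 Preliminaries

The label $y$ is uniform on $[C]$, with $C\ge2$, and the input $x\in\mathbb R^D$ has finite second moments. A class-balanced training set is a special case. A network with $L\ge1$ hidden layers computes
$$h_0=x,\qquad z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\sigma(z_\ell),\qquad f=W_{L+1}h_L+b_{L+1},$$
where $\sigma$ is the ReLU. For a logit scale $\tau>0$, its cross-entropy loss is
$$\mathcal L(f)=\mathbb E\log\sum_{c}e^{\tau(f_c-f_y)}.$$
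Biases are never regularized.

**GD** with weight decay $\lambda>0$ descends $\mathcal L+\frac\lambda2\sum_\ell\|W_\ell\|_F^2$. A *GD solution* is a global minimizer of this objective at given widths.

**AdamW** is associated with minimizing $\mathcal L$ when every weight is at most $R=1/\lambda$ in absolute value (Xie and Li, 2024). An *AdamW solution* is a global minimizer of this problem at given widths.

**Muon** updates $W\leftarrow(1-\eta\lambda)W-\eta UV^\top$, where $U\Sigma V^\top$ is the SVD of the momentum. For $\eta\lambda\le1$, this preserves the constraint $\|W\|_{\rm op}\le1/\lambda$. For smooth losses and suitable step sizes, the iterates approach the KKT points of the constrained problem (Chen et al., 2025).

By homogeneity, we may take the radius to be one and absorb $\lambda^{-(L+1)}$ into $\tau$. Let $\mathcal N_k$ be the set of networks with $k$ hidden layers, of arbitrary finite widths, in which all $\|W_\ell\|_{\rm op}\le1$. We measure loss on the scale of the soft margin, in the spirit of Lyu and Li (2020). That is, we define $\gamma(f)$ by
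$$\mathcal L(f)=\varphi(\tau\gamma(f)),\qquad\varphi(t)=\log\big(1+(C-1)e^{-t}\big).$$

**Definition 1.** A network $f\in\mathcal N_L$ is a *Muon $\epsilon$-solution* if $\gamma(f)\ge\sup_{\mathcal N_L}\gamma-\epsilon$.

Such networks exist for every $\epsilon>0$.

**Feature statistics.** For a random vector $u$, write $\bar u=\mathbb E[u\mid y]$ and $\tilde u=u-\bar u$. Let $M(u)$ be the matrix whose $C$ columns are the centered class means of $u$. Define
$$s(u)=\big(\mathbb E\|\tilde u\|^2\big)^{1/2},\qquad J(u)=\frac{\|M(u)\|_*}{C-1},\qquad\zeta(u)=\|M(u)\|_{\rm op}-J(u).$$
Here $s$ is the within-class variability and $J$ measures class separation. The defect $\zeta\ge0$ vanishes exactly when the class means form a regular simplex, possibly of size zero. In particular, $\zeta=0$ whenever $C=2$. A network exhibits *neural collapse* if $s(h_L)=\zeta(h_L)=0$.

## 4 Feature Learning: Muon vs. Neural Collapse

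Define the average margin and its optimum at depth $k$ by
$$\Gamma(f)=\mathbb E\Big[f_y-\frac1{C-1}\sum_{c\ne y}f_c\Big],\qquad\Gamma_k=\sup_{f\in\mathcal N_k}\Gamma(f).$$
The difference $\Gamma_L-\Gamma_0$ is the advantage of nonlinear networks over linear classifiers. It is nondecreasing in $L$. By Lemma 2, it is positive as soon as two classes differ in distribution along some direction orthogonal to all differences of class means.

Call a random vector $u$ *already collapsed* if $\zeta(u)=0$ and $\tilde u$ is independent of $y$ and almost surely orthogonal to the columns of $M(u)$.

**Theorem 1 (Muon escapes neural collapse).** *Consider any data distribution, scaled so that $\mathbb E\|x-\mathbb Ex\|^2\le1$, and any depth $L\ge1$.*

1. *There is $c>0$, depending only on $C$ and $\tau$, such that every Muon $\epsilon$-solution satisfies*
$$s(h_L)+\zeta(h_L)+\sqrt\epsilon\ \ge\ c\,\frac{(\Gamma_L-\Gamma_0)^2}{L^2}.$$
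2. *A Muon $0$-solution that exhibits neural collapse exists if and only if $x$ is already collapsed.*

The proof is in Appendix B.1. Since $s(h_\ell)\ge s(h_L)$, part 1 bounds the within-class variability of every layer in any binary problem. For $C>2$, it leaves open that only the simplex geometry fails. The next section excludes this for high-dimensional data.

## 5 A Case Study of Coarse-to-Fine Transfer

### 5.1 A Classification Model with Latent Fine Classes

**Data model.** Each pretraining class is produced by its own generator, which may be nonlinear.

**Assumption 1 (Lipschitz generators).** Given $y$, we have $x=G_y(\omega)$, where $\omega\sim N(0,I_d/d)$ and $G_y:\mathbb R^d\to\mathbb R^D$ is $1$-Lipschitz. The class means satisfy $\mathbb E\|\bar x-\mathbb Ex\|^2\le1$.

Theorem 1 shows that collapse is possible when the classes are translates of one another. We therefore require a difference in shape. Write $\mathbb E_y$ for expectation within class $y$.

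**Assumption 2 (Different shapes).** For some $\kappa>0$, there are classes $y,c$, orthonormal vectors $v_j$ and thresholds $t_j$ such that
$$\sum_j\Big(\mathbb E_y\,\sigma(\langle v_j,\tilde x\rangle-t_j)-\mathbb E_c\,\sigma(\langle v_j,\tilde x\rangle-t_j)\Big)^2\ge\kappa^2.$$

A difference between class covariances $\Sigma_y,\Sigma_c$ suffices. Lemma 4 gives $\kappa=d\|\Sigma_y-\Sigma_c\|_F^2/128$, which is a constant when the variances differ by $\Omega(1/d)$ along $\Omega(d)$ orthogonal directions.

**Downstream task.** Fix a pretraining class $y$ and any $\rho\in(0,1]$. Draw $N$ independent centers $c_r\sim N(0,I_d/d)$. An example from fine class $r$ is
$$G_y\big(\sqrt\rho\,c_r+\sqrt{1-\rho}\,\xi\big),$$
with fresh noise $\xi\sim N(0,I_d/d)$. For small $\rho$, most of the variation is unrelated to the fine label.

The learner receives one example $x_r$ from each fine class. The *one-shot probe* at layer $\ell$ predicts $\arg\min_r\|h_\ell(x)-h_\ell(x_r)\|$, which is a linear classifier on the frozen features. Its error is taken over the centers, the examples, and a test input from a uniformly random fine class.

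### 5.2 Theoretical Results

**Theorem 2 (Variability in every layer).** *Under Assumptions 1 and 2, every Muon $\epsilon$-solution satisfies $s(h_\ell)\ge s_\star$ for all $\ell\le L$ in each of the following cases.*

1. *$C=2$ and $s_\star=2^{-13}\kappa^4/L^2$, provided $d\ge50/\kappa^2$ and $\epsilon+\tau/d\le s_\star/2$.*
2. *$C$ is arbitrary and $s_\star>0$ is a constant depending only on $\kappa,C,\tau,L$, provided $d\ge s_\star^{-2}$ and $\epsilon\le s_\star$.*

Neither $s_\star$ nor the tolerance on $\epsilon$ shrinks with dimension or width. This is what turns the absence of collapse into a statement about rank.

As in Ruan et al. (2026), the *effective rank* of a covariance matrix is the exponential entropy of its normalized eigenvalues. Its *Top-$k$ energy* is the share of its trace carried by the $k$ largest eigenvalues.

**Theorem 3 (Effective rank and transferability of Muon).** *In either case of Theorem 2, the following hold for every hidden layer $\ell$, including the last.*

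1. *The within-class covariance $\mathbb E\,\tilde h_\ell\tilde h_\ell^\top$ has effective rank at least $s_\star^2d$. For $k\le s_\star^2d/2$, the Top-$k$ energy of the covariance of $h_\ell$ is at most $1-s_\star^2/4$.*
2. *There is a pretraining class $y$, the same for all layers, such that for all $\rho\in(0,1]$ and $N\ge2$, the one-shot probe has error at most*
$$N\exp(-\Delta^2d/200),\qquad\Delta=s_\star^2\,\rho^{1/s_\star^2}.$$

Thus a single bit of supervision yields features that distinguish $e^{\Omega(d)}$ new classes. Part 2 cannot hold for every $y$ under our assumptions, since one generator may be constant.

For the comparison with other optimizers, we use a continuous analogue of the multi-component features of Ruan et al. (2026).

**Assumption 3 (Multi-component features).** The class means $\mu_1,\dots,\mu_C$ are orthogonal and have norm $a\in(0,1]$. The vector $\tilde x$ is almost surely orthogonal to all of them, and $d>C/a^2$.

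All three assumptions hold, with $\kappa=1/\sqrt\pi$, when each class adds to $\mu_y$ an isotropic Gaussian of total variance one in its own orthogonal $d$-dimensional subspace.

**Theorem 4 (Collapse under GD and AdamW).** *Under Assumptions 1 and 3, the following hold for every depth and every weight decay.*

1. *Every GD solution has $s(h_\ell)=0$ for all $\ell\ge1$. Hence its feature covariances have rank at most $C-1$, and every probe has downstream accuracy at most $1/N$.*
2. *Let all hidden layers have a common width divisible by $C$, and let $\nu=\max_y\|\mu_y\|_\infty$. Every AdamW solution satisfies*
$$s(h_L)^2\le\frac{4C^{2L}\nu^2D}{a^4d}\;\mathbb E\|\bar h_L-\mathbb Eh_L\|^2.$$
*If $C=2$ and all entries of $\mu_1-\mu_2$ have equal magnitude, then $s(h_\ell)=0$ for all $\ell\ge1$.*

After a random rotation of the inputs, $\nu^2D=O(\log(CD))$ with high probability. For fixed $C,L,a$ and $\log D=o(d)$, the Top-$(C-1)$ energy of AdamW's last layer therefore tends to one. For Muon, even the top $\Omega(d)$ directions miss a constant share.

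Theorems 2–4 are proved in Appendices B.2–B.4.

### 5.3 Proof Sketch

A spectral bound charges nothing for running a second network on directions that the first leaves unused, and the margins of the two add in squares. A nearly optimal network therefore cannot leave a useful signal unused.

**Step 1: A collapsed last layer can be removed.** Write $\sigma(z)=z+n$, where $n=\sigma(-z)$ is the clipped part. Since $\sigma(z)$ and $n$ have disjoint supports, the margin gained by a ReLU is controlled by their within-class covariance. If the output is collapsed, the layer has gained nothing.

**Step 2: A spare layer is always valuable.** Some earlier layer contributes about a $1/L$ share of the advantage over linear classifiers, so its clipped part depends on the label. With one extra layer, we can compute both $\sigma(z)$ and $n/2$ without increasing any spectral norm. The rest of the network is unchanged, and the squared margin grows by $\Omega(L^{-2})$. Together with Step 1, this contradicts near-optimality.

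**Step 3: With many classes, each gain creates another.** For $C>2$, the last layer may be busy rearranging class means, so we argue differently. A ReLU that profits from within-class variation places an atom at zero in some class. This creates a difference in shape from which the next layer can profit. The chain starts at the input by Assumption 2 and reaches the last layer.

**Step 4: Variability implies transfer.** Each direction carries within-class variance at most $1/d$, so constant variability needs $\Omega(d)$ directions. The Lipschitz bound also limits the average Hermite degree of the features. Examples from the same fine class therefore remain measurably closer than unrelated examples.

## 6 Conclusion

We showed that the constraint behind Muon is incompatible with neural collapse unless the data are already collapsed. For a broad family of high-dimensional distributions, it forces every hidden layer to have within-class effective rank linear in the latent dimension and to support one-shot transfer. On multi-component members of this family, the GD and AdamW solutions collapse.

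Our results concern nearly optimal networks, and convergence of Muon to them is not established here. Theorems 2–4 use the population loss, and we constrain the output layer spectrally although practitioners usually train it with Adam. The transfer theorem shows that fine structure is retained; it does not show that the features outperform the raw inputs. For $C>2$, our constant $s_\star$ decays doubly exponentially in $L$, and we leave open whether a polynomial bound holds.

## A Notations

We write $\operatorname{Var}(u)=\mathbb E\|u-\mathbb Eu\|^2$, and $\operatorname{Var}_y$ for the same quantity within class $y$. A *contraction* is a matrix of operator norm at most one. The centering matrix is $\Pi=I_C-\mathbf 1\mathbf 1^\top/C$, and $(u,v)$ denotes concatenation. Maxima, minima and the addition of scalars act entrywise on vectors.

The clipped part of layer $\ell$ is $n_\ell=\sigma(-z_\ell)$. Thus $h_\ell=z_\ell+n_\ell$ and $\langle h_\ell,n_\ell\rangle=0$. The letter $K$ denotes large constants that depend only on $C$ and $\tau$.

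## B Proofs of Theorems

We use the elementary properties in Lemma 1 throughout.

### B.1 Proof of Theorem 1

The proof has four steps. Steps 1 and 2 establish an inequality valid for every network in $\mathcal N_L$, without normalizing the data. Step 3 applies it to Muon solutions, and Step 4 treats exact collapse. The propositions are proved in Appendix C.

**Step 1: Removing the last layer.**

**Proposition 1 (Gain of a ReLU).** *If $h=\sigma(z)$ and $n=\sigma(-z)$, then*
$$\big(J(h)+\zeta(h)\big)\,J(z)\ge J(h)^2-2s(h)s(n).$$

Put $J_-=J(h_{L-1})$ and
$$\Xi=2s(x)s(h_L)+\Gamma_L\,\zeta(h_L)+2\Gamma_L\big(\Gamma_L-J(h_L)\big).$$
We have $J(h_L)\le\Gamma_L$ and $s(n_L)\le s(x)$. Lemma 2 gives $J(z_L)\le J_-\le\Gamma_L$. Hence Proposition 1 yields
$$\Gamma_LJ_-+\Gamma_L\zeta(h_L)\ge J(h_L)^2-2s(x)s(h_L).$$
Since $J(h_L)^2\ge\Gamma_L^2-2\Gamma_L(\Gamma_L-J(h_L))$, we obtain
$$\Gamma_L(\Gamma_L-J_-)\le\Xi.\tag{1}$$

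**Step 2: Using the spare layer.**

**Proposition 2 (Recovering the clipped part).** *For every network in $\mathcal N_L$ and every $1\le\ell<L$,*
$$J(h_{L-1})^2+\tfrac14J(n_\ell)^2\le\Gamma_L^2.$$

With (1), this gives $J(n_\ell)^2\le4(\Gamma_L^2-J_-^2)\le8\Xi$. Also, $(\Gamma_L-J_-)^2\le\Xi$. The identity $h_\ell=z_\ell+n_\ell$ implies $J(h_\ell)\le J(h_{\ell-1})+J(n_\ell)$, and $J(h_0)=\Gamma_0$. Therefore
$$\Gamma_L-\Gamma_0\le(\Gamma_L-J_-)+\sum_{\ell=1}^{L-1}J(n_\ell)\le L\sqrt{8\Xi}.$$
We have shown that every network in $\mathcal N_L$ satisfies
$$2s(x)s(h_L)+\Gamma_L\,\zeta(h_L)+2\Gamma_L\big(\Gamma_L-J(h_L)\big)\ \ge\ \frac{(\Gamma_L-\Gamma_0)^2}{8L^2}.\tag{2}$$

**Step 3: From the loss to the average margin.**

**Proposition 3 (Near collapse, optimal loss implies optimal margin).** *If $\operatorname{Var}(x)\le1$, every Muon $\epsilon$-solution satisfies*
$$\Gamma_L-J(h_L)\le K\big(s(h_L)+\zeta(h_L)+\sqrt\epsilon\big).$$

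Substituting this into (2), with $s(x)\le1$ and $\Gamma_L\le\sqrt2$, proves part 1.

**Step 4: Exact collapse.** We first record a consequence of Lemma 2. Suppose that $k<L$ and $J(h_k)=\Gamma_L$, and let $P$ project onto the columns of $M(h_k)$. Then, for every unit vector $v$ and every $t$, the number $\mathbb E_y\sigma(\langle v,(I-P)h_k\rangle-t)$ does not depend on $y$. These numbers determine all one-dimensional marginals. By the Cramér–Wold theorem,
$$(I-P)h_k\text{ is independent of }y.\tag{3}$$

Now let a $0$-solution exhibit neural collapse. Proposition 3 gives $J(h_L)=\Gamma_L$. If $\Gamma_L=0$, then (3) with $k=0$ and $P=0$ shows that $x$ is already collapsed.

Suppose that $\Gamma_L>0$. We show by downward induction that each $h_k$ is already collapsed with $J(h_k)=\Gamma_L$. This holds for $k=L$. Assume it for some $k\ge1$, and put $M=M(h_k)$ and $A=M^\top/\Gamma_L$. Then $A$ is a contraction of rank $C-1$, and $Ah_k=\Gamma_Le_y+\text{const}$ almost surely.

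Consider a neuron $j$ whose row of $M$ is nonzero. Its laws in the different classes are translates of one another, and all are supported on $[0,\infty)$. It can therefore vanish with positive probability only in classes that minimize $M_{jy}$. This minimum is negative, because the row sums to zero. Hence
$$\langle M,M(n_k)\rangle=\sum_{j,y}M_{jy}\,\mathbb E_yn_{k,j}\le0,$$
with equality only if $An_k=0$ almost surely. On the other hand,
$$(C-1)\Gamma_L\ge(C-1)J(z_k)\ge\operatorname{tr}\big(AM(z_k)\big)=(C-1)\Gamma_L-\langle M,M(n_k)\rangle/\Gamma_L.$$
So equality holds, and the contraction $A'=AW_k$ satisfies $A'h_{k-1}=\Gamma_Le_y+\text{const}$.

Let $M'=M(h_{k-1})$. Since $A'M'=\Gamma_L\Pi$, the matrix $M'$ has $C-1$ singular values that are at least $\Gamma_L$. They all equal $\Gamma_L$, because $J(h_{k-1})\le\Gamma_L$. Moreover,
$$\|A'-M'^\top/\Gamma_L\|_F^2=\|A'\|_F^2-(C-1)\le0.$$
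Thus $M'^\top\tilde h_{k-1}=\Gamma_LA'\tilde h_{k-1}=0$. Together with (3), this completes the induction. The case $k=0$ says that $x$ is already collapsed.

Conversely, let $x=\mu_y+\xi$ be already collapsed, with $\xi=\tilde x$. Fix any network and any value of $\xi$. The pairwise distances of the $C$ points $h_L(\mu_y+\xi)$ are at most those of the points $\mu_y$. Their centered matrix therefore has nuclear norm at most
$$\sqrt{C-1}\,\|M(x)\|_F=(C-1)J(x).$$
Averaging over $\xi$ gives $\gamma(f)\le\Gamma(f)\le J(h_L)\le J(x)$.

Now take $W_1=M(x)^\top/J(x)$, or $W_1=0$ if $J(x)=0$. Choose $b_1$ so that $z_1=J(x)e_y$, and use identity layers afterwards. This network is collapsed and has $\gamma(f)=J(x)$, so it is a $0$-solution. ∎

### B.2 Proof of Theorem 2

Since $s(h_\ell)\ge s(h_L)$, it suffices to treat the last layer. Lemma 3 gives $s(x)\le1$, so $\operatorname{Var}(x)\le2$ and $\Gamma_L\le2$.

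**Step 1: Two classes.** Let $P$ project onto the columns of $M(x)$. It has rank at most one. Apply Lemma 2 to $h_0=x$ with the vectors and thresholds of Assumption 2. We have
$$(I-P)(x-\mathbb Ex)=\tilde x-P\tilde x,\qquad\mathbb E_y\|P\tilde x\|\le d^{-1/2}.$$
The feature $q$ of that lemma therefore satisfies
$$J(q)=\frac{\|\mathbb E_1q-\mathbb E_2q\|}{\sqrt2}\ge\frac{\kappa-2/\sqrt d}{\sqrt2}\ge\frac\kappa2.$$
Hence $\Gamma_L^2-\Gamma_0^2\ge\kappa^2/4$, and so $\Gamma_L-\Gamma_0\ge\kappa^2/16$.

Next take any $f'\in\mathcal N_L$. Adjust its output bias so that $g=f'_1-f'_2$ has $\mathbb E_1g=-\mathbb E_2g=\Gamma(f')$. The function $g$ is $\sqrt2$-Lipschitz. Concavity of the logarithm and Lemma 3 give
$$\mathbb E_1\log(1+e^{-\tau g})\le\log\big(1+e^{-\tau\Gamma(f')+\tau^2/d}\big),$$
and the same bound holds for class 2 with $-g$. Thus $\sup\gamma\ge\Gamma_L-\tau/d$. An $\epsilon$-solution therefore has $\Gamma_L-J(h_L)\le\epsilon+\tau/d\le s_\star/2$.

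Since $\zeta=0$, inequality (2) now gives
$$2s(h_L)+2s_\star\ge2^{-11}\kappa^4/L^2=4s_\star.$$
This proves case 1.

**Step 2: The value of within-class variation.** For a random vector $u$, let $V_k(u)$ be the infimum of the loss over networks in $\mathcal N_k$ with input $u$. Cross-entropy is $2\tau$-Lipschitz in $f$, so
$$|V_k(u)-V_k(u')|\le2\tau\,\mathbb E\|u-u'\|.\tag{4}$$
Define
$$\delta_\ell=V_{L-\ell}(\bar h_\ell)-V_L(x).$$
This is the excess loss after replacing layer $\ell$ by its class means and reoptimizing the later layers. Jensen's inequality gives $V_0(\bar h_L)\le\mathcal L(f)$, so $\delta_L\le\tau\epsilon$.

**Proposition 4 (Differences in shape lower the loss).** *Under Assumption 1, let $u$ be a $1$-Lipschitz function of $x$. Let $q_j=\sigma(\langle v_j,\tilde u\rangle-t_j)$, where the $v_j$ are orthonormal. For every $k\ge1$,*
$$V_k(u)\le V_k(\bar u)-\|M(q)\|_F^2/K+K/\sqrt d.$$

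**Proposition 5 (Gains leave a difference in shape).** *Let $h=\sigma(z)$ with $s(z)\le1$. Put $t_j=\min_y\mathbb E_yh_j$ and $q_j=\sigma(-\tilde h_j-t_j)$. Then*
$$\mathbb E\|\bar h-\max(\bar z,t)\|^2\le2\|M(q)\|_F^{2/3},\qquad\|M(q)\|_F\le\sqrt C\,s(h).$$

**Step 3: Propagation through the layers.** Fix $K$ as in Proposition 4, and put $D_\ell=\delta_\ell+K/\sqrt d$. Let $\kappa_\ell$ be the value of $\|M(q)\|_F$ in Proposition 5 at layer $\ell$.

Up to a shift, $\max(\bar z_\ell,t)=t+\sigma(W_\ell\bar h_{\ell-1}+b_\ell-t)$ is an admissible layer applied to $\bar h_{\ell-1}$. Hence (4) and Proposition 5 give
$$D_{\ell-1}\le D_\ell+3\tau\kappa_\ell^{1/3}\qquad(1\le\ell\le L).\tag{5}$$
We always have $V_L(x)\le V_{L-\ell}(h_\ell)$. For $1\le\ell<L$, Proposition 4 with $v_j=-e_j$ therefore gives $\kappa_\ell^2\le KD_\ell$. For $\ell=0$, the same proposition and Assumption 2 give $D_0\ge\kappa^2/(2K)$.

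The map $\psi(t)=t+3\tau(Kt)^{1/6}$ is an increasing bijection of $[0,\infty)$. By (5), $D_{\ell-1}\le\psi(D_\ell)$ for $1\le\ell<L$. Hence $D_{L-1}\ge c_0$, where $c_0>0$ is obtained by applying $\psi^{-1}$ to $\kappa^2/(2K)$ a total of $L-1$ times. Using (5) once more at $\ell=L$,
$$c_0\le\tau\epsilon+K/\sqrt d+3\tau\big(\sqrt C\,s(h_L)\big)^{1/3}.$$
Choose $s_\star>0$ so that $(\tau+K)s_\star+3\tau(\sqrt C\,s_\star)^{1/3}<c_0$. If $\epsilon\le s_\star$ and $d\ge s_\star^{-2}$, then $s(h_L)\ge s_\star$. This proves case 2. ∎

### B.3 Proof of Theorem 3

**Step 1: Spectrum.** By Lemma 3, the within-class covariance has operator norm at most $1/d$. Its trace is at least $s_\star^2$. Every normalized eigenvalue is thus at most $1/(s_\star^2d)$, so the entropy is at least $\log(s_\star^2d)$.

The top $k$ eigenvalues of the full covariance sum to at most $\operatorname{Var}(\bar h_\ell)+k/d$. The remaining ones sum to at least $s_\star^2-k/d\ge s_\star^2/2$, and the trace is at most $2$. This proves part 1.

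**Step 2: Expected distances.** Choose $y$ with $\operatorname{Var}_y(h_L)\ge s_\star^2$, and put $F=h_\ell\circ G_y$. This map is $1$-Lipschitz, and $v=\operatorname{Var}F(\omega)$ lies in $[s_\star^2,1]$. Let $w_k$ be the Hermite weights from Lemma 3. Since $\sum_kkw_k\le1$, Jensen's inequality gives
$$\sum_{k\ge1}w_k\rho^k\ge v\rho^{\sum_kkw_k/v}\ge v\rho^{1/v}\ge\Delta.$$
Latent vectors from the same fine class have correlation $\rho$, and those from different fine classes are independent. The expected squared feature distance is therefore at most $2v-2\Delta$ in the first case and equals $2v$ in the second.

**Step 3: Concentration.** If $d<100/\Delta^2$, the claimed bound exceeds one, so assume otherwise. Each feature distance is a $2$-Lipschitz function of independent $N(0,1/d)$ variables. Its standard deviation is at most $2/\sqrt d$. The two expected distances thus differ by at least
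$$\sqrt{2v}-\sqrt{2v-2\Delta}-\frac2{\sqrt d}\ge\frac\Delta{\sqrt2}-\frac\Delta5>\frac\Delta2.$$
The probe errs only if one of its $N$ distances deviates from its mean by $\Delta/4$ in the unfavorable direction. By Lemma 3, each such event has probability at most $e^{-d\Delta^2/128}$. A union bound proves part 2. ∎

### B.4 Proof of Theorem 4

Lemma 3 gives $\Sigma_y\preceq I/d$ for every class.

**Step 1: GD.** Let $P$ project onto the span of the $\mu_y$. Draw one input $x_y$ from each class, and replace $W_1$ by
$$W'=a^{-2}\sum_yW_1x_y\mu_y^\top.$$
By Assumption 3, $W'x=W_1x_y$ almost surely on class $y$. The expected loss over this draw therefore equals the original loss. Meanwhile,
$$\mathbb E\|W'\|_F^2=a^{-2}\sum_y\Big(\|W_1\mu_y\|^2+\mathbb E_y\|W_1\tilde x\|^2\Big)\le\|W_1P\|_F^2+\frac C{a^2d}\|W_1(I-P)\|_F^2.$$
Since $d>C/a^2$, some draw strictly lowers the objective unless $W_1(I-P)=0$. Thus $W_1\tilde x=0$ at every minimizer, and all hidden features are constant on each class. This proves part 1.

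**Step 2: AdamW.** Let $m$ be the width and $b^2=\operatorname{Var}(\bar h_L)$. A first-layer neuron has within-class standard deviation at most $R\sqrt{D/d}$. Each further layer multiplies this bound by at most $mR$. Hence
$$s(h_L)\le(mR)^L\sqrt{D/(md)}.$$

For comparison, assign $m/C$ neurons in each layer to each class. Give the first-layer neurons of class $y$ the weights $R\mu_y/\nu$. Connect consecutive groups of the same class, and the last group to its logit, with weights $R$. Set all other parameters to zero. The output is $\gamma_0e_y$, where $\gamma_0=(mR/C)^LRa^2/\nu$. Every minimizer therefore satisfies
$$\gamma_0\le\gamma(f)\le\Gamma(f)\le\frac{\|W_{L+1}\|_F\|M(h_L)\|_F}{C-1}\le2R\sqrt m\,b.$$
Combining the two displays gives $s(h_L)/b\le2C^L\nu\sqrt{D/d}/a^2$, as claimed.

**Step 3: Exact collapse for AdamW.** Let $C=2$, and suppose that the entries of $\mu=\mu_1-\mu_2$ have equal magnitude. Let $x,x'$ be independent inputs from the two classes, and let $w_j$ be the rows of $W_1$. Propagating $\ell_1$ distances through the layers gives
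$$\Gamma(f)\le R(mR)^{L-1}\sum_{j=1}^m\mathbb E|\langle w_j,x-x'\rangle|.$$
Write $w^\perp$ for the component of $w$ orthogonal to $\mu$. Since $\|\mu\|^2=2a^2>2/d$,
$$\mathbb E\langle w,x-x'\rangle^2\le\langle w,\mu\rangle^2+\tfrac2d\|w^\perp\|^2\le\|w\|^2\|\mu\|^2\le R^2D\|\mu\|^2.$$
The middle inequality is strict unless $w^\perp=0$. So $\gamma(f)\le(mR)^LR\sqrt D\,\|\mu\|$, with equality only if every $w_j$ is parallel to $\mu$.

Equality is attained. Take first-layer rows $R\operatorname{sign}(\mu)$, hidden weights $R$, and output rows $\pm R\mathbf 1^\top$. Choose biases that keep all preactivations nonnegative and equalize the two margins. Every minimizer therefore has $W_1\tilde x=0$. ∎

## C Proofs of Supporting Propositions

### C.1 Proof of Proposition 1

Let $M=M(h)$. Both $h$ and $n$ are nonnegative, and $\langle h,n\rangle=0$. Therefore
$$\langle M,M(n)\rangle=\sum_y\langle\mathbb E_yh-\mathbb Eh,\mathbb E_yn\rangle\le\sum_y\langle\mathbb E_yh,\mathbb E_yn\rangle=-C\,\mathbb E\langle\tilde h,\tilde n\rangle\le C\,s(h)s(n).$$
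Since $z=h-n$, duality between the operator and nuclear norms gives
$$(C-1)\|M\|_{\rm op}J(z)\ge\langle M,M(z)\rangle\ge\|M\|_F^2-C\,s(h)s(n).$$
Now use $\|M\|_F^2\ge(C-1)J(h)^2$ and $C/(C-1)\le2$. ∎

### C.2 Proof of Proposition 2

Fix $B>0$ and write $z=z_\ell$. Delete layer $L$, and replace layer $\ell$ by two layers. The first stacks two copies of $W_\ell/\sqrt2$, which gives a contraction, and outputs
$$p=\frac{\sigma(z)}{\sqrt2},\qquad p'=\frac{\sigma(z+B)}{\sqrt2}.$$
The second has an orthogonal weight matrix and preactivations
$$\frac{p+p'}{\sqrt2}-\frac B2=\frac{\sigma(z)+\max(z,-B)}2,\qquad\frac{p-p'}{\sqrt2}+\frac B2=\frac{\min(n_\ell,B)}2.$$
The first expression equals $z$ where $z\ge0$ and is negative elsewhere. The second is nonnegative. After the ReLU, the output is exactly $(h_\ell,\min(n_\ell,B)/2)$.

Apply the original layers $\ell+1,\dots,L-1$ to the first block and identity layers to the second. All weight matrices are contractions, there are $L$ hidden layers, and the last one outputs $(h_{L-1},\min(n_\ell,B)/2)$. By Lemma 1,
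$$J(h_{L-1})^2+\tfrac14J\big(\min(n_\ell,B)\big)^2\le\Gamma_L^2.$$
Letting $B\to\infty$ proves the claim. ∎

### C.3 Proof of Proposition 3

Write $J,s,\zeta,M$ for the statistics of $h_L$. Let $A$ be the transpose of the polar factor of $M$, so that $AM=(M^\top M)^{1/2}$. Define
$$f^A=A(h_L-\mathbb Eh_L),\qquad f^\circ=J\,\Pi e_y.$$
Then $f^A\in\mathcal N_L$ and $\Gamma(f^A)=\Gamma(f^\circ)=J$.

The top $C-1$ singular values of $M$ have mean $J$ and exceed it by at most $\zeta$. Their squared deviations from $J$ thus sum to at most $2(C-1)^2\zeta^2$. It follows that
$$\mathbb E\|f^A-f^\circ\|^2\le s^2+\|AM-J\Pi\|_F^2/C\le(s+C\zeta)^2.$$

Take any $g\in\mathcal N_L$ and center it, which leaves $\Gamma(g)$ unchanged. Both $g$ and $f^\circ$ have $L^2$ norm at most one. For $t\in(0,1]$, the function $f_t=(1-t)f^A+tg$ lies in $\mathcal N_L$.

The derivative of $\mathcal L$ at $f^\circ$ is the linear functional $\tau\varphi'(\tau J)\,\Gamma$, and $\mathcal L$ is $\tau^2$-smooth in $L^2$. Hence
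$$\mathcal L(f_t)\le\varphi(\tau J)-\tau|\varphi'(\tau J)|\,t\,(\Gamma(g)-J)+\tfrac{\tau^2}2(s+C\zeta+2t)^2.$$
Our $\epsilon$-solution satisfies $\varphi(\tau J)\le\mathcal L(f)\le\mathcal L(f_t)+\tau\epsilon$. Taking the supremum over $g$ gives
$$|\varphi'(\tau J)|\,t\,(\Gamma_L-J)\le\epsilon+\tfrac\tau2(s+C\zeta+2t)^2.$$
Here $|\varphi'(\tau J)|\ge|\varphi'(\sqrt2\tau)|>0$.

Put $t_0=s+C\zeta+\sqrt\epsilon$. If $0<t_0\le1$, choose $t=t_0$. If $t_0=0$, let $t\downarrow0$. If $t_0>1$, use $\Gamma_L\le\sqrt2$. In each case, $\Gamma_L-J\le Kt_0$. ∎

### C.4 Proof of Proposition 4

**Step 1: A network with two branches.** Let $P$ project onto the columns of $M(u)$, and set
$$u'=\mathbb Eu+P(u-\mathbb Eu)=\bar u+P\tilde u,\qquad u''=(I-P)(u-\mathbb Eu)=\tilde u-P\tilde u.$$
Lemma 3 gives $\mathbb E\|P\tilde u\|^2\le C/d$.

Let $Q=M(q)$ have columns $Q_y$. Put $A=Q^\top/\|Q\|_F$, or $A=0$ if $Q=0$. The vector $q$ is within distance $\|\tilde u\|$ of the constant vector $(\sigma(-t_j))_j$, so $\|Q\|_F\le\sqrt C$.

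Take any $g\in\mathcal N_k$ whose output bias is optimal for the input $\bar u$. An optimal bias exists because the loss is coercive in the bias modulo $\mathbf 1$. Let $F_y=g(\mathbb E_yu)$, and let $F_0$ be the average of these $C$ vectors. Then $\|F_y-F_0\|\le\sqrt{2C}$. For $\alpha\in[0,1]$, consider
$$\sqrt{1-\alpha^2}\,g(u')+\alpha A\big(\sigma(\langle v_j,u''\rangle-t_j)\big)_j+\text{const}.$$
This is a network in $\mathcal N_k$ with input $u$. Indeed, its branches read orthogonal subspaces, the second continues through identity layers, and the joint output matrix is a contraction.

For a suitable constant, it is within $L^2$ distance $3\sqrt{C/d}$ of
$$F_y(\alpha)=F_0+\sqrt{1-\alpha^2}\,(F_y-F_0)+\alpha AQ_y.$$
Two errors of size $\sqrt{C/d}$ come from replacing $u',u''$ by $\bar u,\tilde u$. The third comes from replacing $Aq$ by its class mean, since each of its $C$ coordinates is $1$-Lipschitz in $\omega$.

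**Step 2: Improving the loss.** Let $\Lambda(\alpha)$ be the loss of the outputs $F_y(\alpha)$, and let $p_{yc}=\operatorname{softmax}(\tau F_y)_c$. Optimality of the bias makes the matrix $(p_{yc})$ doubly stochastic. Each column has an entry at least $1/C$, and entries in one column differ by a factor of at most $K$. Hence $p_{yc}\ge1/K$ after enlarging $K$.

For $Q\ne0$, double stochasticity gives
$$\Lambda'(0)=-\frac\tau{C\|Q\|_F}\sum_{y,c}p_{yc}\langle Q_y-Q_c,Q_y\rangle=-\frac\tau{2C\|Q\|_F}\sum_{y,c}p_{yc}\|Q_y-Q_c\|^2\le-\frac{\|Q\|_F}K.$$
The loss is Lipschitz and smooth, and $1-\sqrt{1-\alpha^2}\le\alpha^2$. Therefore
$$\Lambda(\alpha)\le\Lambda(0)-\alpha\|Q\|_F/K+K\alpha^2,$$
which also holds when $Q=0$. Choose $\alpha=\|Q\|_F/(2K^2)\le1$, add the error from Step 1, and take the infimum over $g$. Enlarging $K$ gives the claim. ∎

### C.5 Proof of Proposition 5

Fix a class $y$ and a neuron $j$, and write $n_j=\sigma(-z_j)$. Define
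$$p=\mathbb P_y(z_j\le0),\qquad v=\operatorname{Var}_y(z_j),\qquad\alpha=\mathbb E_yh_j-t_j,\qquad\beta=\mathbb E_yn_j.$$
The corresponding entry of $\bar h-\max(\bar z,t)$ is $e=\min(\alpha,\beta)\ge0$. On the event $z_j\le0$, we have $q_j=\alpha$. Thus $\mathbb E_yq_j\ge p\alpha$.

If $p\le1/2$, Cauchy–Schwarz gives $\beta^2\le p\,\mathbb E_yn_j^2\le p(v+\beta^2)$. Hence $\beta^2\le2pv$ and $e^3\le\beta^2\alpha\le2vp\alpha$.

If $p>1/2$, then $e\le\alpha\le2p\alpha$. Also, $e^2\le\beta\,\mathbb E_yh_j=-\operatorname{Cov}_y(h_j,n_j)\le v$.

In both cases, $e^3\le2v\,\mathbb E_yq_j$. Summing over $y$ and $j$ with Hölder's inequality,
$$\sum_{y,j}e^2\le\Big(2\sum_{y,j}v\Big)^{2/3}\Big(\sum_{y,j}(\mathbb E_yq_j)^2\Big)^{1/3}.$$
We have $\sum_{y,j}v=C\,s(z)^2\le C$. Moreover, $q_j$ vanishes on the class that attains $t_j$. Each $\mathbb E_yq_j$ is therefore a difference of two entries in row $j$ of $M(q)$, and so $\sum_{y,j}(\mathbb E_yq_j)^2\le2C\|M(q)\|_F^2$. Dividing by $C$ proves the first claim.

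Since $t_j\ge0$, we have $0\le q_j\le|\tilde h_j|$, which proves the second. ∎

## D Proofs of Supporting Lemmas

**Lemma 1 (Basic properties).**

1. *$J(u)$ is the maximum of $\Gamma(Au+b)$ over contractions $A$, for any $b$. It is a seminorm, and $J(Wu+b)\le J(u)$ for every contraction $W$.*
2. *$J((u,v))^2\ge J(u)^2+J(v)^2$, and $J(u)^2\le\|M(u)\|_F^2/(C-1)\le\frac C{C-1}\operatorname{Var}(u)$.*
3. *A $1$-Lipschitz map increases none of $\operatorname{Var}$, $\operatorname{Var}_y$ and $s$.*
4. *$\gamma(f)\le\Gamma(f)$. Every Muon $\epsilon$-solution has $\mathcal L(f)\le\inf_{\mathcal N_L}\mathcal L+\tau\epsilon$.*
5. *The functions computed by $\mathcal N_L$ form a convex set.*

*Proof.* We have $\Gamma(Au+b)=\operatorname{tr}(AM(u))/(C-1)$, which gives part 1.

If $A,A'$ are contractions, so is $[\cos\theta\,A,\ \sin\theta\,A']$. Optimizing over $\theta$ gives the first claim of part 2. The rest follows from $\operatorname{rank}M(u)\le C-1$ and $\|M(u)\|_F^2=C\operatorname{Var}(\bar u)$.

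Part 3 holds because a variance is half the expected squared distance between two independent copies.

For part 4, Jensen's inequality over the competing classes and then over the data gives $\mathcal L(f)\ge\varphi(\tau\Gamma(f))$. The second claim follows from $|\varphi'|\le1$.

For part 5, run two networks in parallel. Multiply their first matrices, hidden biases and output matrices by $\sqrt{1-t}$ and $\sqrt t$ respectively, and take the corresponding convex combination of their output biases. All joint matrices are contractions, and the output is $(1-t)f+tg$. ∎

**Lemma 2 (Unused directions).** *Let $h=h_k$ be a layer of a network in $\mathcal N_L$, with $0\le k<L$. Let $P$ project onto the columns of $M(h)$. For orthonormal $v_j$ and real $t_j$, put $q_j=\sigma(\langle v_j,(I-P)(h-\mathbb Eh)\rangle-t_j)$. Then*
$$J(h)^2+J(q)^2\le\Gamma_L^2.$$

*Proof.* The map $h\mapsto(\sigma(Ph+B),q)$ is an admissible layer, because its two blocks read orthogonal subspaces. Append identity layers to reach depth $L$. Lemma 1 gives $J(\sigma(Ph+B))^2+J(q)^2\le\Gamma_L^2$. As $B\to\infty$, we have $\sigma(Ph+B)-B\to Ph$ in $L^1$. Finally, $M(Ph)=M(h)$. ∎

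**Lemma 3 (Gaussian facts).** *Let $\omega$ have independent $N(0,1/d)$ coordinates.*

1. *If $g$ is real-valued and $\Lambda$-Lipschitz, then for every $t\ge0$,*
$$\operatorname{Var}g\le\Lambda^2/d,\qquad\mathbb Ee^{t(g-\mathbb Eg)}\le e^{t^2\Lambda^2/(2d)},\qquad\mathbb P(g-\mathbb Eg\ge t)\le e^{-dt^2/(2\Lambda^2)}.$$
2. *Let $\omega\in\mathbb R^d$, and let $F$ be vector-valued and $1$-Lipschitz. Let $w_k$ be the squared $L^2$ norm of its degree-$k$ Hermite component. Then $\operatorname{Var}F=\sum_{k\ge1}w_k\le\sum_kkw_k\le1$. For a $\rho$-correlated copy $\omega'$,*
$$\mathbb E\|F(\omega)-F(\omega')\|^2=2\sum_{k\ge1}w_k(1-\rho^k).$$

*Proof.* Part 1 consists of the Gaussian Poincaré and concentration inequalities (Boucheron et al., 2013, Theorems 3.20, 5.5 and 5.6). The correlation formula and the identity $\sum_kkw_k=\mathbb E\|\nabla F\|_F^2/d$ are standard properties of Hermite expansions (Bogachev, 1998, Chapter 1). The Jacobian has rank at most $d$ and operator norm at most one, so $\|\nabla F\|_F^2\le d$. ∎

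**Lemma 4 (Covariances detect shape).** *Under Assumption 1, if $\Sigma_y\ne\Sigma_c$, then Assumption 2 holds with $\kappa=d\|\Sigma_y-\Sigma_c\|_F^2/128$.*

*Proof.* Let $(v_j)$ be an orthonormal eigenbasis of $\Sigma_y-\Sigma_c$, with eigenvalues $\lambda_j$. Let $X_j$ and $Y_j$ have the laws of $\langle v_j,\tilde x\rangle$ in classes $y$ and $c$. Put
$$H_j(t)=\mathbb E\sigma(X_j-t)-\mathbb E\sigma(Y_j-t).$$
Both variables are centered, so $H_j(t)$ also equals $\mathbb E\sigma(t-X_j)-\mathbb E\sigma(t-Y_j)$. Thus $H_j$ is continuous and vanishes at $\pm\infty$, and $|H_j|$ attains a maximum $k_j$.

Integrating the first form over $t>0$ and the second over $t<0$ gives $\lambda_j=2\int H_j$. For every $T>0$, it follows that
$$|\lambda_j|\le4Tk_j+\mathbb E\,\sigma(|X_j|-T)^2+\mathbb E\,\sigma(|Y_j|-T)^2.$$
The tail bound in Lemma 3 gives $\mathbb EX_j^4\le16/d^2$. Hence
$$\mathbb E\,\sigma(|X_j|-T)^2\le\mathbb E|X_j|^3/T\le\frac{4(\mathbb EX_j^2)^{1/2}}{dT},$$
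and likewise for $Y_j$. Since $\sum_j\mathbb EX_j^2\le1$ and $\sum_j\mathbb EY_j^2\le1$,
$$\|\Sigma_y-\Sigma_c\|_F\le4T\Big(\sum_jk_j^2\Big)^{1/2}+\frac8{dT}.$$
Optimizing over $T$ gives $(\sum_jk_j^2)^{1/2}\ge d\|\Sigma_y-\Sigma_c\|_F^2/128$. Take each $t_j$ to be a maximizer of $|H_j|$. ∎
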